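\documentclass[notitlepage]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\pf}{\textbf{Proof.} }
\newcommand{\QED}{\textbf{Q.E.D.}\medskip}

\begin{document}

\title{Aggregating Incomplete Rankings without\\ the Pareto Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Suppose that each individual ranks a prescribed subset of a finite set of alternatives. Okumura (2025) determines when the rankings can be aggregated under transitivity, independence of irrelevant alternatives and a Pareto criterion, and asks what happens if only non-constancy is required in place of the last. We show that his condition is still necessary and sufficient, even if the aggregate ranking need only be a semiorder. Semiorders cannot be replaced here by any larger class closed under restriction and relabeling. With at least four alternatives, his non-dictatorship theorem extends in the same way, once inverse dictators are also excluded. More generally, for every evaluability profile, we characterize all independent semiorder-valued functions by a recursion whose building blocks are rules on at most three alternatives. We also find the exact existence condition for non-constant, independent, quasi-transitive aggregation, which is NP-hard to test. Finally, for a fixed number $n\geq 3$ of individuals, we show that the proportion of possible evaluability profiles tends to zero exponentially in the number of alternatives.

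\section{Introduction}

A committee often has to rank candidates or proposals although its members, for lack of expertise or because of conflicts of interest, can each assess only some of them. In the model of Ohbo et al. (2005), an evaluability profile specifies who assesses what, and an aggregating ranking function (ARF) turns the resulting incomplete rankings into a ranking of all alternatives.

Okumura (2025) associates with the evaluability profile a graph in which two alternatives are adjacent when somebody evaluates both. His Condition 1 says that each cycle of this graph is evaluated in full by some individual. He proves that it is necessary and sufficient for the existence of an ARF satisfying transitive valuedness, independence of irrelevant alternatives and the Pareto criterion. The same holds with the weak Pareto criterion and non-constancy in place of the Pareto criterion. Non-dictatorship can be added to the first list exactly when, in addition, the graph has no Hamiltonian cycle. He leaves open the existence condition for transitive valuedness, independence and non-constancy alone.\footnote{The numbering of his results, the open question, and the suggestion discussed in Section 4 are taken from the preprint, arXiv:2402.16309.}

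This study removes the Pareto assumptions and weakens transitivity at the same time. We ask only that the aggregate ranking be a semiorder, so that small differences may go unnoticed and indifference need not be transitive.

First, for an arbitrary evaluability profile, we characterize all semiorder-valued ARFs satisfying independence, with no other axiom (Theorem \ref{t1}). The pairs whose aggregate comparison is not constant form a graph. Each block of this graph with at least four alternatives has one of two shapes and is controlled by one individual, whose ties are resolved by a function of the same kind. Blocks with two or three alternatives are the building blocks, and are not decomposed further. We give the parallel characterization of transitive-valued ARFs, where only blocks with two alternatives remain.

Second, we answer the open question: Condition 1 is necessary and sufficient under non-constancy and independence, for transitive-valued and for semiorder-valued ARFs alike (Theorem \ref{t2}). Third, under these axioms, every block with at least four alternatives has a local dictator or inverse dictator. This extends the non-dictatorship theorem to problems with at least four alternatives (Theorem \ref{t3}).

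Fourth, we show that semiorders mark the limit of Theorem \ref{t2}. If any further relation is admitted as an outcome, together with its restrictions and relabelings, Condition 1 ceases to be necessary (Theorem \ref{t4}). For quasi-transitive outcomes we find the condition that replaces it (Theorem \ref{t5}). We close with the asymptotic proportion of possible evaluability profiles when the number of individuals is fixed (Theorem \ref{t6}).

Three lines of work are close to ours. The first concerns incomplete rankings. Ando et al. (2003) prove that transitive valuedness, non-constancy and independence are incompatible in the peer rating model. Ohbo et al. (2005) obtain a dictator under the Pareto criterion when somebody evaluates all alternatives. Okumura (2026) tests Condition 1 efficiently by using the blocks of the graph.

The second concerns Arrow's (1963) model without the Pareto criterion. Wilson (1972) describes the structure of independent transitive rules, and non-constancy goes back to Hansson (1973). Mossel (2009) gives an exact characterization for strict rankings, and Mossel and Tamuz (2009) give one for weak orders. The transitive part of Theorem \ref{t1} extends the latter to every evaluability profile, and we borrow their idea of deferring a dictator's ties to another rule. Our Lemma \ref{pivot} is a version, allowing ties, of a result of Mossel (2009) and Filmus (2025).

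The third concerns weaker collective rationality. Blair and Pollak (1979) and Blau (1979) extend Arrow's theorem to semiorders on at least four alternatives, under the Pareto criterion. Cato (2012) studies such rationality requirements without that criterion, using non-imposition assumptions. Theorem \ref{t1} assumes neither. To our knowledge, its semiorder part is new even when everybody evaluates all alternatives.

\section{Model and technical results}

\subsection{Problems}

A \textbf{problem} $(V,A,\mathbf{A})$ consists of finite nonempty sets $V$ of individuals and $A$ of alternatives, and an \textbf{evaluability profile} $\mathbf{A}=(A_v)_{v\in V}$ with $A_v\subseteq A$. Individual $v$ \textbf{evaluates} the members of $A_v$, and is \textbf{complete} if $A_v=A$. A set of alternatives is \textbf{covered} if it is contained in some $A_v$. The \textbf{restriction} of the problem to $A'\subseteq A$ is $(V,A',(A_v\cap A')_{v\in V})$.

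Okumura (2025) assumes $|A|\geq 3$, $|V|\geq 3$ and $|A_v|\geq 2$. Since we pass to restrictions, we impose such assumptions only where they are stated. The problems constructed in Theorem \ref{t4} satisfy all three.

\subsection{Binary relations}

Let $R$ be a reflexive and complete relation on a finite set, with asymmetric part $P(R)$. The \textbf{sign} of $(a,b)$ under $R$ is $1$ if $aP(R)b$, is $-1$ if $bP(R)a$, and is $0$ otherwise. The relation $R$ is

\begin{description}
\item a \textbf{weak order} if it is transitive;
\item a \textbf{semiorder} if there is a real function $u$ such that $aP(R)b$ exactly when $u(a)>u(b)+1$;
\item \textbf{quasi-transitive} if $P(R)$ is transitive.
\end{description}

Each property implies the next, and each is inherited by restrictions. We write $\mathbf{2+2}$ for a relation on four alternatives with strict part $\{(a,b),(c,e)\}$, and $\mathbf{3+1}$ for one with strict part $\{(a,b),(b,c),(a,c)\}$. The following is the theorem of Scott and Suppes (1958).

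\begin{remark}\label{ss}
A reflexive and complete relation on a finite set is a semiorder if and only if it is quasi-transitive and none of its restrictions is $\mathbf{2+2}$ or $\mathbf{3+1}$.
\end{remark}

\subsection{Aggregating ranking functions and properties}

A \textbf{profile} $\R=(R_v)_{v\in V}$ consists of a weak order $R_v$ on each $A_v$. An \textbf{ARF} $f$ assigns to every profile a reflexive and complete relation on $A$. Let $r_v(a,b)$ be the sign of $(a,b)$ under $R_v$, and let $f_{ab}(\R)$ be its sign under $f(\R)$.

We say that $f$ satisfies \textbf{TV}, \textbf{SV} or \textbf{QV} if $f(\R)$ is always a weak order, a semiorder or quasi-transitive, respectively. The next four properties concern every pair of distinct alternatives $a,b$ with at least one common evaluator.\footnote{This is how they are used in the proofs of Okumura (2025). A pair with no common evaluator may be ranked with the help of other alternatives.}

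\begin{description}
\item[IIA:] $f_{ab}$ depends only on the signs $r_v(a,b)$ of the common evaluators.
\item[PC:] $f_{ab}=1$ whenever all these signs equal $1$.
\item[wPC:] $f_{ab}\geq 0$ whenever all these signs equal $1$.
\item[NC:] $f_{ab}$ is not constant.
\end{description}

Clearly \textbf{PC} implies \textbf{wPC} and \textbf{NC}. Note that \textbf{NC} does not require that both strict comparisons of a pair occur.

An individual $d$ with $A'\subseteq A_d$ is a \textbf{dictator on} $A'$ if $r_d(a,b)=1$ implies $f_{ab}=1$ for all $a,b\in A'$. If it implies $f_{ab}=-1$ instead, $d$ is an \textbf{inverse dictator on} $A'$. We omit ``on $A'$'' when $A'=A$. A function \textbf{ignores} $d$ if its value does not depend on $R_d$.

\subsection{Graphs}

Let $G$ be the graph on $A$ in which $ab$ is an edge when $a\neq b$ and $\{a,b\}$ is covered. Each edge $ab$ gives two \textbf{arcs}, $(a,b)$ and $(b,a)$. Paths and cycles have distinct nodes, and cycles have at least three. An \textbf{oriented cycle} $(a_1,\ldots,a_M)$ has the arcs $(a_m,a_{m+1})$, where $a_{M+1}=a_1$. A subgraph is covered if its node set is covered.

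The edges of a graph are partitioned into \textbf{blocks}: two distinct edges belong to the same block exactly when they lie on a common cycle. Let $A(B)$ be the node set of a block $B$. We use the following standard facts. Two blocks share at most one node, and $B$ contains every edge of the graph with both ends in $A(B)$. If $|A(B)|\geq 3$, any two nodes of $B$ lie on a common cycle, and $B$ stays connected when any one node is deleted.

Let $\sigma$ assign a sign to each arc of $G$, with $\sigma(b,a)=-\sigma(a,b)$. An oriented cycle on which all signs are nonnegative is an \textbf{S-violation} if at least half of them equal $1$. It is a \textbf{T-violation} if at least one equals $1$. The next lemma is the usual potential argument for difference inequalities.

\begin{lemma}\label{ext}
Some semiorder on $A$ agrees with $\sigma$ if and only if there is no S-violation. Some weak order agrees with $\sigma$ if and only if there is no T-violation.
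\end{lemma}

\pf If $u$ represents a semiorder agreeing with $\sigma$, then $u(a)-u(b)$ exceeds $1$ on arcs of sign $1$ and is at least $-1$ on arcs of sign $0$. Around an S-violation these differences would have a positive sum, which is impossible.

Conversely, suppose that there is no S-violation. Give arcs of sign $1$ length $1+1/|A|$, give arcs of sign $0$ length $-1$, and delete the others. Every remaining directed cycle, including one with two arcs, has more arcs of sign $0$ than of sign $1$, so its length is negative. Let $u(a)$ be the greatest length of a walk starting at $a$, the empty walk included. Then $u(a)-u(b)$ is at least the length of $(a,b)$, and the semiorder represented by $u$ agrees with $\sigma$.

For weak orders, necessity is immediate. For sufficiency, use the lengths $1$ and $0$, and rank the alternatives by $u$. \QED

Part (i) of the next lemma extends the cyclic profiles of Ando et al. (2003) and Okumura (2025) from unanimous comparisons to arbitrary ones.

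\begin{lemma}\label{free}
(i) Let $Q$ be a path of $G$, or a cycle of $G$ that is not covered. Prescribe any sign for each edge of $Q$ and each individual who evaluates both its ends. Then some profile realizes all these signs.

(ii) Any signs on the arcs of an oriented cycle that include both $1$ and $-1$ are realized by a weak order.
\end{lemma}

\pf (i) For each $v$, the edges of $Q$ with both ends in $A_v$ form disjoint paths. Proceeding along each path, assign integers to its nodes so that their differences are the prescribed signs. Assign $0$ to the rest of $A_v$ and rank by these integers.

(ii) If there are $p$ positive and $q$ negative signs, replace $1$ by $q$ and $-1$ by $-p$. The resulting numbers sum to zero, so they are the successive differences of a function on the nodes. \QED

When no individual has ties, the following lemma is due to Mossel (2009) for $M=3$, and is a case of Filmus (2025, Theorem 1.6) for general $M$. The second step of the proof is the pivotal voter argument of Barber\`{a} (1980), as used by Mossel.

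\begin{lemma}\label{pivot}
Let $(a_1,\ldots,a_M)$ be an oriented cycle of $G$. For each $m$, let $g_m$ be a non-constant $\{0,1\}$-valued function of the signs $r_v(a_m,a_{m+1})$ of the common evaluators. Suppose that at no profile are $g_1,\ldots,g_M$ all equal. Then there are an individual $d$ who evaluates the whole cycle and $\varepsilon\in\{1,-1\}$ such that, for all $m$,
\[
g_m=1\ \text{ if }\ \varepsilon r_d(a_m,a_{m+1})=1,\qquad
g_m=0\ \text{ if }\ \varepsilon r_d(a_m,a_{m+1})=-1 .
\]
\end{lemma}

\pf Regard $g_m$ as a function on $\{-1,0,1\}^V$ that disregards the other individuals. Call a vector \emph{strict} if it has no zero entry. Call a tuple $(x^1,\ldots,x^M)$ of vectors \emph{mixed} if, for every $v$, the entries $x^1_v,\ldots,x^M_v$ include both $1$ and $-1$. By Lemma \ref{free}(ii), a mixed tuple is realized by weak orders on $A$, which we restrict to the sets $A_v$. Hence the values $g_m(x^m)$ are not all equal on any mixed tuple.

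First, no $g_i$ is constant on strict vectors. Suppose that $g_i$ equals $t$ on all of them. Then every other $g_j$ equals $1-t$ on all of them. Indeed, otherwise choose a strict $x^j$ with $g_j(x^j)=t$, put $x^i=-x^j$, and choose each remaining $x^m$ with $g_m(x^m)=t$. This tuple is mixed, a contradiction. Now take distinct $i,j,k$. Both $g_j$ and $g_k$ equal $1-t$ on strict vectors. The same argument applied to $g_j$ shows that $g_k$ equals $t$ on them, which is absurd.

Second, call $v$ \emph{pivotal} for $g_m$ at a strict vector if reversing coordinate $v$ changes $g_m$. By the first step, each $g_m$ has a pivotal individual. Fix $k$, and for each $m\neq k$ choose $d_m$ pivotal for $g_m$ at a strict vector $x^m$. Suppose that the $d_m$ are not all the same. For each $v$, choose $m(v)\neq k$ with $d_{m(v)}\neq v$, and put $x^k_v=-x^{m(v)}_v$. For each $m\neq k$, reverse coordinate $d_m$ of $x^m$ if necessary, so that $g_m(x^m)=g_k(x^k)$. The entries $x^{m(v)}_v$ are unchanged, so the tuple is mixed, a contradiction.

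Since $M\geq 3$, any two indices differ from some $k$. It follows that all the $g_m$ have the same unique pivotal individual $d$, who therefore evaluates the whole cycle. On strict vectors, $g_m(x)=1$ exactly when $x_d=\varepsilon_m$, for some sign $\varepsilon_m$. If the $\varepsilon_m$ were not all equal, a mixed tuple of strict vectors with $x^m_d=\varepsilon_m$ would give the value $1$ throughout. Let $\varepsilon$ be their common value.

Third, let $x^i$ be any vector with $x^i_d\neq 0$. For $m\neq i$, choose strict vectors $x^m$ with $x^m_d=-x^i_d$, such that every $v\neq d$ has both signs among them. The tuple is mixed. The values $g_m(x^m)$, $m\neq i$, are all $0$ if $\varepsilon x^i_d=1$, and all $1$ if $\varepsilon x^i_d=-1$. So $g_i(x^i)$ takes the other value. \QED

\section{Results}

We use the two conditions of Okumura (2025).

\begin{condition}
Every cycle of $G$ is covered.
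\end{condition}

\begin{condition}
$G$ has no Hamiltonian cycle.
\end{condition}

First, we describe all ARFs that satisfy \textbf{SV} and \textbf{IIA}. A \textbf{pairwise rule} $\varphi$ consists of a sign-valued function $\varphi_{ab}$ of the profile for each arc of $G$, such that $\varphi_{ba}=-\varphi_{ab}$ and $\varphi_{ab}$ depends only on the signs $r_v(a,b)$ of the common evaluators. An ARF satisfying \textbf{IIA} induces the pairwise rule $\varphi_{ab}=f_{ab}$.

Call $\varphi$ \textbf{S-admissible} if it is induced by an ARF satisfying \textbf{SV} and \textbf{IIA}, and \textbf{T-admissible} if it is induced by one satisfying \textbf{TV} and \textbf{IIA}. The ARFs in question are obtained from $\varphi$ by choosing, at each profile, any semiorder or weak order that agrees with $\varphi$ on $G$. It is therefore enough to describe the admissible rules. By Lemma \ref{ext}, they are the rules that never produce a violation of the corresponding kind.

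For a pairwise rule $\varphi$, put
\[
\mu(a,b)=\max_{\R}\varphi_{ab}(\R),\qquad
w(a,b)=\begin{cases}1&\text{if }\mu(a,b)=1,\\ -1&\text{if }\mu(a,b)=0,\\ -\infty&\text{if }\mu(a,b)=-1.\end{cases}
\]
The minimum of $\varphi_{ab}$ is $-\mu(b,a)$. The \textbf{weight} of a directed path or oriented cycle is the sum of $w$ over its arcs.

Let $H$ be the graph of the edges on which $\varphi$ is not constant. An edge $ab$ of $H$ is either \textbf{two-sided}, with $w(a,b)=w(b,a)=1$, or \textbf{one-sided}, with $\{w(a,b),w(b,a)\}=\{1,-1\}$. Thus the weights of the two orientations of a cycle of $H$ add up to twice its number of two-sided edges.

An oriented cycle of $G$ is \textbf{S-critical} if its weight is nonnegative. Equivalently, $\mu\geq 0$ on all its arcs and $\mu=1$ on at least half of them. It is \textbf{T-critical} if $\mu\geq 0$ on all its arcs and $\mu=1$ on at least one.

A block $B$ of $H$ is \textbf{full} if every pair in $A(B)$ is a two-sided edge. It is \textbf{graded} if there is $h:A(B)\to\mathbb{Z}$ with $w(a,b)=h(a)-h(b)$ on all arcs of $B$. In a graded block, all edges are one-sided and all cycles have even length and weight zero. An individual $d$ \textbf{controls} $B$ if $A(B)\subseteq A_d$ and, for some $\varepsilon\in\{1,-1\}$ and all arcs $(a,b)$ of $B$,
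\begin{equation}\label{control}
\varepsilon r_d(a,b)=1\quad\Longrightarrow\quad\varphi_{ab}=\mu(a,b).
\end{equation}
To control a full block is to be a dictator or an inverse dictator on $A(B)$.

\begin{theorem}\label{t1}
For any problem, a pairwise rule $\varphi$ is S-admissible if and only if the following hold.
\begin{description}
\item[(a)] Every S-critical cycle lies in $H$.
\item[(b)] On each block of $H$ with three alternatives, $\varphi$ is quasi-transitive at every profile.
\item[(c)] Each block $B$ of $H$ with at least four alternatives is full or graded, and is controlled by some individual $d$. Moreover, the problem restricted to $A(B)$ has an ARF $\psi$ that satisfies \textbf{SV} and \textbf{IIA}, ignores $d$, and has $\psi_{ab}=\varphi_{ab}$ whenever $ab\in B$ and $r_d(a,b)=0$.
\end{description}
It is T-admissible if and only if the following hold.
\begin{description}
\item[(a$'$)] Every T-critical cycle lies in $H$.
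\item[(c$'$)] Each block of $H$ with at least three alternatives is full, and has $d$ and $\psi$ as in (c), with $\psi$ satisfying \textbf{TV}.
\end{description}
For an admissible rule of either kind, every block of $H$ is covered, and $\psi$ can be chosen to ignore every individual whom $\varphi$ ignores.
\end{theorem}

Conditions (a) and (a$'$) involve only the numbers $\mu(a,b)$. The function $\psi$ is again described by the theorem, and it depends on fewer individuals than $\varphi$, so the recursion terminates. We prove the theorem through three lemmas.

\begin{lemma}\label{crit}
If $\varphi$ is S-admissible, every S-critical cycle is covered and lies in $H$. The same holds with T in place of S.
\end{lemma}

\pf No profile has $\varphi=\mu$ on all arcs of a critical cycle, since that would be a violation. If the cycle is not covered, Lemma \ref{free}(i) provides such a profile. If $\varphi$ is constant on one of its edges, so does Lemma \ref{free}(i) applied to the path formed by the other edges. \QED

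Every cycle of $H$ has an orientation of nonnegative weight. Hence Lemma \ref{crit} gives the following.

\begin{remark}\label{cov}
If $\varphi$ is S-admissible, every cycle of $H$ is covered. In particular, any two alternatives in a block of $H$ are adjacent in $G$.
\end{remark}

\begin{lemma}\label{shape}
If $\varphi$ is S-admissible, every block $B$ of $H$ with at least four alternatives is full or graded.
\end{lemma}

\pf By Remark \ref{cov}, $w$ is defined on all pairs in $A(B)$. By Lemma \ref{crit}, every oriented cycle with nodes in $A(B)$ and nonnegative weight lies in $B$. We first show how to shorten a path.

\begin{claim}\label{short}
Let $Q$ be a directed path in $B$ from $a$ to $b$ with at least two arcs. If its weight is at least $1$, then $w(a,b)=1$. If its weight is at least $-1$, then $w(a,b)\geq -1$.
\end{claim}

\pf By Lemma \ref{free}(i), some profile has $\varphi=\mu$ along $Q$. Close $Q$ with the arc $(b,a)$. In the first case, $\varphi_{ba}\geq 0$ at this profile would give an S-violation, so $\varphi_{ab}=1$. In the second, $\varphi_{ba}=1$ would give one, so $\varphi_{ab}\geq 0$. \QED

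\emph{Case 1: some oriented cycle of $B$ has weight at least $2$.} Deleting any arc $(a,b)$ from such a cycle leaves a path from $b$ to $a$ of weight at least $1$, so $w(b,a)=1$ by Claim \ref{short}. The reversed cycle thus has weight at least $3$, and the same argument applies to it. Hence every cycle of $B$ with an orientation of weight at least $2$ consists of two-sided edges. This includes every even cycle of $B$ that contains a two-sided edge, because its two weights are even and add up to at least $2$.

By Claim \ref{short}, if $ab$ and $bc$ are distinct two-sided edges of $B$, then $ac$ is two-sided. So the two-sided edges of $B$ form disjoint complete graphs, and one of them has a node set $X$ with $|X|\geq 3$.

Suppose that $X\neq A(B)$. Take an edge $ax$ of $B$ with $a\in X$ and $x\notin X$. Follow it by a shortest path from $x$ to $X\setminus\{a\}$ in $B$ with $a$ deleted, ending at $b$, say. We can return from $b$ to $a$ directly or through a third node of $X$, and one of these choices gives an even cycle. That cycle contains a two-sided edge, so $ax$ is two-sided and $x\in X$, a contradiction. Therefore $B$ is full.

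\emph{Case 2: every oriented cycle of $B$ has weight at most $1$.} We show that weight $1$ does not occur. Otherwise take a shortest oriented cycle of weight $1$. Its length is odd. If the length is at least $5$, the cycle has arcs of both weights, and hence three consecutive arcs of total weight $1$ or $-1$. Replace them by the single arc between their ends. By Claim \ref{short} the weight does not fall. The shorter cycle therefore lies in $B$ and has weight $1$, contrary to minimality. So the cycle is a triangle $(a,b,c)$, and we may assume
\[
w(a,b)=w(b,c)=1,\qquad w(c,a)=-1 .
\]

Let $x$ be any other node of $B$. We claim that $w(c,x)=-\infty$ or $w(x,a)=-\infty$. If not, the cycle $(a,b,c,x)$ has nonnegative weight and lies in $B$. Its weight is at most $1$, so $w(c,x)=w(x,a)=-1$. As these edges are in $H$, we get $w(x,c)=w(a,x)=1$. Then the cycles $(a,b,x,c)$ and $(a,x,b,c)$ have weights $1+w(b,x)$ and $1+w(x,b)$. At least one of $w(b,x)$ and $w(x,b)$ is finite, so one of these cycles lies in $B$. Hence $bx\in H$, and one of $w(b,x)$ and $w(x,b)$ equals $1$. This gives an oriented cycle of $B$ of weight $2$, a contradiction.

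If $w(c,x)=-\infty$, then $x$ is always ranked strictly above $c$, and $w(x,c)=1$. The cycle $(a,b,x,c)$ has weight $1+w(b,x)$ and does not lie in $H$, so $w(b,x)=-\infty$. Thus $x$ is always strictly above both $b$ and $c$. If $w(x,a)=-\infty$, the cycle $(a,x,b,c)$ shows in the same way that $x$ is always strictly below both $a$ and $b$.

Let $U$ and $L$ be the sets of nodes $x$ of these two kinds. They partition $A(B)\setminus\{a,b,c\}$. By quasi-transitivity through $b$, every member of $U$ is always strictly above every member of $L$. So no edge of $B$ joins $U$ to $L\cup\{b,c\}$. Since deleting $a$ does not disconnect $B$, the set $U$ is empty. Likewise, since deleting $c$ does not disconnect $B$, the set $L$ is empty. This contradicts $|A(B)|\geq 4$.

Thus both orientations of every cycle of $B$ have weight at most $0$. Their weights add up to twice the number of two-sided edges, so both are $0$ and the cycle has no two-sided edge. As every edge of $B$ lies on a cycle, $w$ is antisymmetric on $B$ and sums to zero around all cycles. It is therefore the difference of an integer function on the nodes, and $B$ is graded. \QED

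\begin{lemma}\label{ctrl}
(i) If $\varphi$ is S-admissible, every block of $H$ with at least four alternatives is controlled by some individual.

(ii) If $\varphi$ is T-admissible, every block of $H$ with at least three alternatives is full and is controlled by some individual.
\end{lemma}

\pf Let $t_{ab}$ be the indicator of $\varphi_{ab}=1$. Then $1-t_{ba}$ is the indicator of $\varphi_{ab}\geq 0$. If $ab\in H$ and $w(a,b)=1$, then $t_{ab}$ is not constant.

Say that $(d,\varepsilon)$ \emph{governs} the arc $(a,b)$ if $d$ evaluates $a$ and $b$, and $t_{ab}$ is $1$ when $\varepsilon r_d(a,b)=1$ and is $0$ when $\varepsilon r_d(a,b)=-1$. At most one pair governs an arc, because two distinct pairs give opposite instructions at some profile. We denote that pair by $\kappa(a,b)$ when it exists. When Lemma \ref{pivot} is applied with the function $t_{ab}$ on the arc $(a,b)$, the resulting pair governs $(a,b)$. When it is applied with $1-t_{ba}$ on that arc, the pair governs $(b,a)$.

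(i) First, let $B$ be graded, and take an oriented cycle of $B$. On each of its arcs $(a,b)$, use $t_{ab}$ if $w(a,b)=1$, and use $1-t_{ba}$ otherwise. Exactly half of the arcs are of each kind. If all these functions equal $1$, the cycle is an S-violation. If all equal $0$, the reversed cycle is one. By Lemma \ref{pivot}, a single pair governs the arcs of weight $1$ of all edges of the cycle. Any two edges of $B$ lie on a common cycle, so a single pair $(d,\varepsilon)$ governs all arcs of weight $1$ in $B$. On such an arc, $\varphi_{ab}$ takes only the values $1$ and $0$. Hence (\ref{control}) holds for both $(a,b)$ and $(b,a)$.

Second, let $B$ be full, and take any distinct $a,b,c,e\in A(B)$. On the cycle $(a,b,c,e)$, use
\[
t_{ab},\qquad t_{bc},\qquad 1-t_{ec},\qquad 1-t_{ae}.
\]
Again, equality of all four values gives an S-violation in one direction or the other. Lemma \ref{pivot} yields $\kappa(a,b)=\kappa(b,c)=\kappa(a,e)$. The equality $\kappa(a,b)=\kappa(a,e)$ shows that $\kappa$ depends only on its first argument. The equality $\kappa(a,b)=\kappa(b,c)$ then shows that $\kappa$ is constant, which gives (\ref{control}).

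(ii) Take an oriented cycle of $H$ with an arc on which $\mu=1$, and let $(a,b)$ be any other of its arcs. By Lemma \ref{free}(i), some profile has $\varphi=\mu$ on all its arcs except possibly $(a,b)$. There is no T-violation, so $\varphi_{ba}=1$ at this profile. Thus $\mu=1$ on all but possibly one of the arcs of the reversed cycle. Applying this fact to two such arcs gives $\mu=1$ on the whole original cycle. Applying it to two arcs of the original cycle gives $\mu=1$ on the whole reversed cycle. Every edge of $H$ has an arc with $\mu=1$, so all edges on cycles of $H$ are two-sided.

Since $\varphi$ is also S-admissible, Lemma \ref{shape} and part (i) settle the blocks with at least four alternatives. A block with three alternatives is a triangle, and is full. For each ordering $(a,b,c)$ of its nodes, use $t_{ab}$, $1-t_{cb}$ and $1-t_{ac}$. Equality of the three values gives a T-violation in one direction or the other, so $\kappa(a,b)=\kappa(c,b)=\kappa(a,c)$. These equalities connect all six arcs, and $\kappa$ is constant. \QED

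\textbf{Proof of Theorem \ref{t1}.} First, we show the only-if-part. Lemma \ref{crit} gives (a) and (a$'$), and (b) holds because semiorders are quasi-transitive. Lemmas \ref{shape} and \ref{ctrl} give the shape of each block $B$ in (c) and (c$'$), and the individual $d$.

Let $f$ be an ARF with the stated properties that induces $\varphi$. Given a profile of the problem restricted to $A(B)$, make $d$ indifferent between all alternatives and extend the other rankings arbitrarily. Let $\psi$ be the restriction to $A(B)$ of the resulting value of $f$. All pairs in $A(B)$ are edges of $G$. By \textbf{IIA}, $\psi$ is therefore well defined, satisfies \textbf{IIA}, and agrees with $\varphi$ on the pairs where $d$ is indifferent. It inherits \textbf{SV} or \textbf{TV}, and it ignores $d$ and everyone whom $\varphi$ ignores. Blocks with two alternatives are covered by the definition of $G$, those with three by Remark \ref{cov}, and larger ones by $d$.

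Second, we show the if-part. Assume (a), (b) and (c), and suppose that an oriented cycle $C$ is an S-violation at some profile. Since $\mu\geq\varphi$, it is S-critical. By (a), it lies in a block $B$ of $H$. An S-violation on a triangle contradicts quasi-transitivity, so $|A(B)|\geq 4$ by (b). Let $d$, $\varepsilon$ and $\psi$ be as in (c).

We claim that $\varepsilon r_d(a,b)\geq 0$ on every arc of $C$. If $\varepsilon r_d(a,b)=-1$, then $\varphi_{ab}=-\mu(b,a)$ by (\ref{control}). If $B$ is full, this value is $-1$, which is impossible on a violation. If $B$ is graded, exactly half of the arcs of $C$ have $\mu=1$, so the violation requires $\varphi=\mu$ on every arc. But $-\mu(b,a)<\mu(a,b)$ because $ab\in H$. This proves the claim.

Since $R_d$ is transitive, $d$ is indifferent between all alternatives of $C$. Hence $\psi$ agrees with $\varphi$ on $C$ and has an S-violation, contrary to \textbf{SV}. By Lemma \ref{ext}, $\varphi$ is S-admissible. Under (a$'$) and (c$'$), the argument for full blocks excludes T-violations in the same way. \QED

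The following example shows that graded blocks do occur.

\subsubsection*{Example 1}

Let all individuals be complete, and fix an individual $d$ and a function $h:A\to\mathbb{Z}$, interpreted as a prior grade. Rank $a$ strictly above $b$ if $h(a)\geq h(b)+2$, or if $h(a)=h(b)+1$ and $d$ strictly prefers $a$ to $b$. Declare all remaining pairs indifferent. If $u_d:A\to[0,1/2]$ represents $R_d$, the outcome is the semiorder represented by $h+u_d$. The rule satisfies \textbf{IIA}. If two consecutive grades each contain at least two alternatives, the edges between them lie in a graded block controlled by $d$. By Theorem \ref{t1}, no transitive-valued ARF satisfying \textbf{IIA} has such a block.

\medskip

Second, we add \textbf{NC}, which says that $H=G$.

\begin{theorem}\label{t2}
For any problem, the following are equivalent.
\begin{description}
\item[(i)] Condition 1 holds.
\item[(ii)] Some ARF satisfies \textbf{TV}, \textbf{PC} and \textbf{IIA}.
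\item[(iii)] Some ARF satisfies \textbf{TV}, \textbf{NC} and \textbf{IIA}.
\item[(iv)] Some ARF satisfies \textbf{SV}, \textbf{NC} and \textbf{IIA}.
\end{description}
\end{theorem}

\pf That (i) implies (ii) is due to Okumura (2025, Theorem 2), and we recall the construction. Under Condition 1, the nodes of a block of $G$ are pairwise adjacent. They therefore form a single edge or lie on one cycle, so the block is covered. For each block, choose an individual who evaluates it, and decide its edges by that individual's ranking, with ties broken by a fixed linear order. Every cycle lies in one block, so there is no T-violation. Lemma \ref{ext} gives an ARF satisfying \textbf{TV}, \textbf{PC} and \textbf{IIA}.

Clearly (ii) implies (iii), and (iii) implies (iv). Under (iv) we have $H=G$, so Remark \ref{cov} gives (i). \QED

The equivalence of (i) and (iii) answers the question raised after Theorem 4 of Okumura (2025). The implication from (iv) to (i) strengthens the necessity parts of his Theorems 2 and 4, and contains the impossibility result of Ando et al. (2003) mentioned in the Introduction.

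Third, we consider non-dictatorship. Without a Pareto criterion, inverse dictators have to be excluded as well.

\begin{theorem}\label{t3}
If an ARF satisfies \textbf{SV}, \textbf{NC} and \textbf{IIA}, it has a dictator or an inverse dictator on every block of $G$ with at least four alternatives. Consequently, if $|A|\geq 4$, there is an ARF satisfying \textbf{SV}, \textbf{NC} and \textbf{IIA} with neither a dictator nor an inverse dictator if and only if Conditions 1 and 2 hold. With \textbf{TV} in place of \textbf{SV}, both statements hold with three in place of four.
\end{theorem}

\pf We have $H=G$. By Theorem \ref{t1}, a block with at least four alternatives is covered. It therefore contains a triangle and is not graded. So it is full, and the individual who controls it is a dictator or an inverse dictator on it. Under \textbf{TV}, use (c$'$).

For the second statement, Condition 1 is necessary by Theorem \ref{t2}. If $G$ has a Hamiltonian cycle, some block has node set $A$, so Condition 2 is necessary by the first statement. Conversely, under Condition 2 nobody is complete. The ARF of Theorem \ref{t2}(ii) then has neither a dictator nor an inverse dictator. \QED

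Since \textbf{PC} rules out inverse dictators, this contains Theorem 3 of Okumura (2025). It also shows that the local dictators in his construction are unavoidable. The number four cannot be lowered under \textbf{SV}. With three alternatives and at least two individuals, all complete, rank $a$ strictly above $b$ exactly when everybody does. This rule satisfies \textbf{SV}, \textbf{PC} and \textbf{IIA}, and has no dictator of either kind.

Fourth, we ask whether \textbf{SV} can be weakened. Call a class of reflexive and complete relations on finite sets \textbf{hereditary} if it is closed under restriction and relabeling.

\begin{theorem}\label{t4}
Let $\mathcal{C}$ be a hereditary class that contains all semiorders and at least one other relation. Then some problem that violates Condition 1 has an ARF with values in $\mathcal{C}$ that satisfies \textbf{wPC}, \textbf{NC} and \textbf{IIA}.
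\end{theorem}

\pf By Remark \ref{ss}, $\mathcal{C}$ contains one of four relations: a strict cycle on three alternatives, a relation on three alternatives with strict part $\{(a,b),(b,c)\}$, $\mathbf{2+2}$, or $\mathbf{3+1}$. In the first two cases let $G$ be a triangle. In the last two let it be the cycle $(a,b,c,e)$. For each edge, take one individual who evaluates just its two ends. Condition 1 fails.

In the first case, let each individual decide the corresponding edge, with a fixed tie-breaking rule. The outcome is a linear order or a strict cycle.

In the other cases we list one arc $(x,y)$ for each edge. We put it in the strict part of the outcome exactly when its evaluator strictly prefers $x$ to $y$. Pairs not otherwise specified are indifferent.

In the second case, list $(a,b),(b,c),(a,c)$. The only outcome that is not a semiorder has strict part $\{(a,b),(b,c)\}$.

In the third case, list $(a,b),(c,b),(c,e),(a,e)$. The strict part has no two consecutive arcs, so the outcome is a semiorder or $\mathbf{2+2}$.

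In the fourth case, list $(a,b),(b,c),(a,e),(e,c)$, and always include $(a,c)$ in the strict part. The outcome is quasi-transitive. It is not $\mathbf{2+2}$, because $b$ and $e$ are indifferent. So it is a semiorder or $\mathbf{3+1}$.

In each case the ARF has values in $\mathcal{C}$, and satisfies \textbf{wPC}, \textbf{NC} and \textbf{IIA} by construction. \QED

For quasi-transitive relations we can identify the condition that replaces Condition 1. Given a strict linear order $\succ$ on $A$, call a path or an oriented cycle $(a_1,\ldots,a_M)$ of $G$ \textbf{decreasing} if $a_1\succ\cdots\succ a_M$.

\begin{condition}
For some strict linear order $\succ$ on $A$, every decreasing cycle of $G$ is covered.
\end{condition}

\begin{theorem}\label{t5}
For any problem, some ARF satisfies \textbf{QV}, \textbf{NC} and \textbf{IIA} if and only if Condition 3 holds. In that case \textbf{wPC} can be satisfied as well.
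\end{theorem}

\pf First, we show the only-if-part. Let $D$ be the set of arcs $(a,b)$ with $\mu(a,b)=1$ and $\mu(b,a)=0$. Suppose that $D$ contains an oriented cycle $(a_1,\ldots,a_M)$. By Lemma \ref{free}(i), some profile makes its first $M-1$ arcs strict. Then \textbf{QV} gives $\mu(a_1,a_M)=1$, contrary to $(a_M,a_1)\in D$. So $D$ extends to a strict linear order $\succ$.

If $ab\in G$ and $a\succ b$, then $\mu(a,b)=1$, since otherwise \textbf{NC} would give $(b,a)\in D$. Suppose that a decreasing cycle $(a_1,\ldots,a_M)$ is not covered. By Lemma \ref{free}(i), some profile has $\varphi=\mu$ on all its arcs. The first $M-1$ arcs are then strict, while $\varphi_{a_Ma_1}\geq 0$ by \textbf{NC}. This contradicts \textbf{QV}.

Second, we show the if-part. For $a\neq b$, rank $a$ strictly above $b$ exactly when there is a decreasing path from $a$ to $b$ such that every individual who evaluates the whole path strictly prefers $a$ to $b$. This strict relation is contained in $\succ$, so it is asymmetric. It is transitive: two such paths, from $a$ to $b$ and from $b$ to $c$, join into a decreasing path, and anyone who evaluates all of it prefers $a$ to $b$ and $b$ to $c$. The definition also gives \textbf{IIA}.

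Let $ab\in G$ and $a\succ b$. Each decreasing path from $a$ to $b$ is the edge itself or closes to a decreasing cycle, and so is covered. Hence $f_{ab}=1$ if all common evaluators strictly prefer $a$, and $f_{ab}=0$ if none does. This gives \textbf{NC} and \textbf{wPC}. \QED

\begin{corollary}
Deciding whether a problem has an ARF satisfying \textbf{QV}, \textbf{NC} and \textbf{IIA} is NP-hard, even if each individual evaluates exactly two alternatives.
\end{corollary}

\pf Given a graph, take one individual for each edge. No cycle is covered, so Condition 3 asks for a linear order with no decreasing cycle. Such an order exists exactly when the graph is the undirected Hasse diagram of a partial order. In one direction, take a linear extension of the partial order. In the other, order the nodes by the existence of decreasing paths. Recognizing undirected Hasse diagrams is NP-complete (Brightwell, 1993). \QED

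By contrast, Theorem \ref{t2} and Okumura (2026) show that the question for \textbf{SV} can be decided in polynomial time.

\section{Proportions of evaluability profiles}

In this section we require $|A_v|\geq 2$ for all $v$, and write $n=|V|$ and $k=|A|$. Following Okumura (2025), call an evaluability profile \textbf{possible} if it satisfies Conditions 1 and 2, and \textbf{impossible} if it violates Condition 1. The remaining profiles are those with a complete individual. On the basis of small cases, he suggests that possibility may be typical when $k$ is much larger than $n$. For fixed $n\geq 3$, the opposite is true.

\begin{theorem}\label{t6}
Fix $n\geq 3$. As $k\to\infty$, the proportion of possible evaluability profiles is
\[
(n+o(1))\left(\tfrac12+2^{-n}\right)^k ,
\]
and the proportion of impossible ones tends to $1$.
\end{theorem}

\pf Describe an evaluability profile by the set of evaluators of each alternative, and put $q=2^{n-1}+1$. Under Condition 1, each $A_v$ lies in exactly one block of $G$, and each block is covered. So each block $B$ has a \emph{leader} $v$ with $A_v=A(B)$, and the blocks divide the individuals into at most $n$ groups.

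First, Condition 1 holds with a single block exactly when some $A_v$ contains all the others. For a given $v$, the set of evaluators of each alternative must be empty or contain $v$, which allows $q^k$ assignments. Among them, $O(k(2^{n-2}+1)^k)$ leave somebody with fewer than two alternatives. At most $(2^{n-2}+1)^k$ have a given second leader. So there are $(n+o(1))q^k$ profiles of this kind.

Second, suppose that there are $s\geq 2$ blocks, and fix the groups, of sizes $n_1,\ldots,n_s$, and their leaders. At most $\binom n2$ alternatives lie in more than one block. For any other alternative, the set of evaluators is empty, or is a subset of one group containing its leader. The number of such sets is
\[
1+\sum_{i=1}^s 2^{n_i-1}\leq 2^{n-2}+2<q .
\]
Hence there are $O(k^{n^2}(2^{n-2}+2)^k)=o(q^k)$ profiles of this kind.

Finally, at most $n2^{(n-1)k}=o(q^k)$ profiles have a complete individual. So the number satisfying Condition 1 and the number of possible profiles are both $(n+o(1))q^k$. Dividing by the total $(2^k-k-1)^n=(1+o(1))2^{nk}$ gives both statements. \QED

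\section{Concluding Remarks}

The obstacle that Condition 1 describes does not come from the Pareto criterion. Along a cycle that nobody evaluates in full, the individual comparisons can be varied independently of one another. Under \textbf{IIA}, no rule that responds on every edge can then always return a semiorder. Along a cycle of at least four alternatives that somebody does evaluate, such a rule must follow one individual, directly or inversely.

Two matters are left open. Theorem \ref{t1} takes quasi-transitive rules on three alternatives as building blocks and does not list them. Also, for classes strictly between the semiorders and the quasi-transitive relations, such as the interval orders, we have shown that Condition 1 is not necessary and Condition 3 is necessary, but we have not found the exact condition.

\section*{Reference}

\begin{description}
\item Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual evaluation (in Japanese). Journal of the Operations Research Society of Japan 46, 523--532.

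\item Arrow, K.J. 1963. Social Choice and Individual Values, 2nd Edition. Wiley, New York.

\item Barber\`{a}, S. 1980. Pivotal voters: a new proof of Arrow's theorem. Economics Letters 6, 13--16.

\item Blair, D.H., Pollak, R.A. 1979. Collective rationality and dictatorship: the scope of the Arrow theorem. Journal of Economic Theory 21, 186--194.

\item Blau, J.H. 1979. Semiorders and collective choice. Journal of Economic Theory 21, 195--206.

\item Brightwell, G. 1993. On the complexity of diagram testing. Order 10, 297--303.

\item Cato, S. 2012. Social choice without the Pareto principle: a comprehensive analysis. Social Choice and Welfare 39, 869--889.

\item Filmus, Y. 2025. Aggregation of evaluations without unanimity. arXiv:2502.20428.

\item Hansson, B. 1973. The independence condition in the theory of social choice. Theory and Decision 4, 25--49.

\item Mossel, E. 2009. Arrow's impossibility theorem without unanimity. arXiv:0901.4727.

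\item Mossel, E., Tamuz, O. 2009. Complete characterization of functions satisfying the conditions of Arrow's theorem. arXiv:0910.2465.

\item Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare function for restricted individual preference domain. Pacific Journal of Optimization 1, 315--325.

\item Okumura, Y. 2025. Aggregating incomplete rankings. Mathematical Social Sciences 136. Preprint arXiv:2402.16309.

\item Okumura, Y. 2026. Testing a graph-theoretic condition for aggregating incomplete rankings: a technical note. arXiv:2605.20679.

\item Scott, D., Suppes, P. 1958. Foundational aspects of theories of measurement. Journal of Symbolic Logic 23, 113--128.

\item Wilson, R. 1972. Social choice theory without the Pareto principle. Journal of Economic Theory 5, 478--486.
\end{description}

\end{document}
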